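# How many spare halls does lecture-hall assignment need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We measure the strength of the linear relaxation of lecture-hall assignment by the number of halls that must be added to make a fractional solution integral. A *campus* is a set of $k$ halls together with the relation saying which hall can replace which at no extra cost. We show that one parameter of this relation, its *rigidity* $\rho$, gives the worst-case answer on every campus, up to polylogarithmic factors for timetables of polynomial size.

A polynomial-time algorithm rounds any fractional assignment of $n$ lectures, with no increase in assignment penalties, after adding $O(\rho\log^2k\,\log(nk))$ copies of existing halls. Conversely, every campus has a fractionally feasible timetable of $O(k^2)$ lectures that needs at least $\lfloor c_0\rho\rfloor$ additional halls, for an absolute constant $c_0>0$. On every efficiently constructible family of campuses with polynomially growing rigidity, it is NP-hard to seat a feasible timetable even with $\rho^{1-\varepsilon}$ additional halls. When halls differ only in capacity, the worst case lies between $\Omega(\sqrt k)$ and $O(\sqrt{k\log(nk)})$.

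The rounding also covers the quadratic walking cost when the relaxation is convexified over each connected component of the student flows. The number of spare halls then grows by the size of the largest component, and this factor is necessary.

**Keywords:** lecture-hall assignment, interval scheduling, integrality gap, resource augmentation, partially ordered sets, biclique inequalities

## 1. Introduction and background

Once a timetable has been fixed, every lecture needs a hall that is large enough, suitably equipped, and free throughout its duration. Raviv (2026) studies this problem with an objective that combines assignment penalties and the distance students walk between lectures. He shows that it is NP-hard. He also reports that, with his biclique inequalities, the root bound on 35 real instances is on average within 0.1% of the best known bound.

This contrast raises the question of how far the relaxation can be from a real assignment. A cost ratio cannot answer it, because the relaxation may be feasible when no assignment exists. We therefore ask how many halls must be added before the relaxation can be realized. For identical halls the answer is zero, since interval graphs are perfect. We determine the answer, up to logarithmic factors, for every inventory of halls.

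Three lines of earlier work are relevant. The first concerns fixed intervals on nonidentical machines. Arkin and Silverberg (1987) prove NP-completeness for arbitrary compatibility sets. Carter and Tovey (1992) separate easy from hard cases of classroom assignment, and Kolen et al. (2007) show that hardness persists for linearly ordered machines, which correspond to halls differing only in capacity. Phillips et al. (2015) nevertheless solve large practical instances by integer programming. Nonner (2011) gives an approximation scheme for max-coloring of interval graphs, in which the capacities are chosen and their sum is minimized.

The second line supplies rounding and reduction techniques. We use the linear grouping of Fernandez de la Vega and Lueker (1981), and iterated rounding with preserved block sums in the manner of Karmarkar and Karp (1982) and Bohus (1990). Encoding disjoint paths as an interval coloring is also a known device; see Marx (2006).

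The third line is the extremal theory of partial orders. We use Fulkerson's (1956) matching proof of Dilworth's theorem. The closest precursor of our structural argument is Lemma 6 of Fox and Pham (2024), whose proof finds a large sparse subset in an order with small intervals.

*Research gap and contribution.* To our knowledge, the number of spare halls was not known even for halls that differ only in capacity. We introduce the rigidity $\rho$ of a campus and prove the following.

- On every campus, some fractionally feasible timetable needs $\lfloor c_0\rho\rfloor$ additional halls (Theorem 2).
- On efficiently constructible families with polynomially growing rigidity, no polynomial-time method can manage with $\rho^{1-\varepsilon}$ additional halls unless P = NP. Under the Exponential Time Hypothesis, none can improve on $\rho$ by more than a polylogarithmic factor (Theorem 3).
- Rigidity satisfies an approximate min–max theorem and can be approximated within $O(\log^2 k)$ (Theorem 7).
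- $O(q\rho\log^2k\,\log(nk))$ spare halls always suffice to round a fractional assignment with no increase in cost. Here $q$ is the size of the largest component of the student flows, and $q=1$ when there is no walking term (Theorem 9).

For $k$ distinct capacities, $\rho=\Theta(\sqrt k)$. For $B$ equally sized buildings, each with distinct capacities, $\rho=\Theta(\sqrt{Bk})$. For a full grid of $D$ graded resources with $D$ fixed, $\rho=\Theta(k^{D/(D+1)})$.

## 2. Problem statement and complexity

### 2.1. Campuses and rigidity

We follow the notation of Raviv (2026) and omit his SameRoom and SameAttendees side constraints. Logarithms are binary.

**Halls.** A *campus* is a set $H$ of $k\ge2$ halls with a reflexive and transitive relation $\preceq$. If $h\preceq g$, we say that $g$ *dominates* $h$. Identical halls dominate each other. We put $\lambda=\lfloor\log k\rfloor+1$.

**Lectures.** Each of the $n$ lectures $l\in L$ has a half-open time interval, a set $H(l)$ of compatible halls, and penalties $p_{lh}\ge0$.

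**Successor pairs.** Each pair $(l_1,l_2)\in A'$ of consecutive lectures has a shared enrollment $c_{l_1,l_2}>0$. The distance between halls is $d_{h_1,h_2}\ge 0$.

An *assignment* chooses $a_l\in H(l)$ for every lecture so that overlapping lectures receive different halls. Its cost is

$$\sum_{(l_1,l_2)\in A'}c_{l_1,l_2}\,d_{a_{l_1},a_{l_2}}+\sum_{l\in L}p_{l,a_l}.\tag{1}$$

An instance is *on the campus* if moving to a dominating hall is never harmful:

- if $h\in H(l)$ and $h\preceq g$, then $g\in H(l)$ and $p_{lg}\le p_{lh}$;
- if $h_1\preceq g_1$ and $h_2\preceq g_2$, then $d_{g_1,g_2}\le d_{h_1,h_2}$.

An instance is *cost-free* if $A'=\emptyset$, $p=0$ and $d=0$. For such instances the natural relation is that $g$ has at least the capacity and the features of $h$. Every campus arises in this way: give $g$ one feature for each hall that it dominates. When costs matter, the relation must be restricted accordingly. For example, if distances depend on buildings, only halls in the same building are comparable. If oversized halls are penalized by size band, only halls in the same band are comparable.

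The *linear relaxation* of the assignment constraints is

$$\sum_{h\in H(l)}x_{lh}=1\quad\forall l,\qquad \sum_{l\text{ in progress at }t}x_{lh}\le1\quad\forall h,t,\qquad x\ge0,\tag{2}$$

where $x_{lh}=0$ for $h\notin H(l)$. Raviv's capacity-dominance cuts are linear combinations of these constraints, so every solution of (2) satisfies them.

A *spare hall* is a copy of an existing hall, with the same compatibilities, penalties and distances. Our algorithms add only spare halls. Our lower bounds hold even if the added halls are *universal*, that is, compatible with every lecture.

**Definition.** An *$r$-layering* of a set $Q\subseteq H$ is a map $f:Q\to\{1,\dots,r\}$ such that $h\preceq g$ implies $f(h)\le f(g)$, and such that each set

$$N(g)=\{h\in Q:\ h\preceq g,\ f(h)=f(g)\},\qquad g\in Q,$$

has at most $r$ elements. The *rigidity* $\rho=\rho(H)$ is the maximum of $|Q|/r$ over all $r$ and all $r$-layered sets $Q$.

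Thus there are at most $r$ layers, and a hall can replace at most $r$ halls of its own layer. Identical halls have $\rho=1$, and pairwise incomparable halls have $\rho=k$. A chain of $r^2$ distinct capacities has $\rho\ge r$, as one sees by cutting it into $r$ consecutive layers.

### 2.2. From routing to timetables

A *network* is a directed multigraph on nodes $1,\dots,T$, whose arcs $(u,v)$ satisfy $u<v$, together with $K$ demands $(a_i,b_i)$, where $a_i<b_i$. It is *routable* if the demands can be joined by arc-disjoint paths. It is *fractionally routable* if they can be joined by unit flows whose sum is at most 1 on every arc. Deciding routability is NP-complete (Even et al., 1976; Vygen, 1995).

Call the network *balanced* if the quantity

$$e(v)=\operatorname{outdeg}(v)+|\{i:b_i=v\}|-\operatorname{indeg}(v)-|\{i:a_i=v\}|$$

vanishes at every node. A standard construction balances any network. Add a new first node and a new last node. Add $e(v)$ arcs from the first node to $v$ when $e(v)>0$, and $-e(v)$ arcs from $v$ to the last node when $e(v)<0$. Finally, add $\sum_v\max\{e(v),0\}$ demands from the first node to the last.

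The old demands cannot use the new arcs. The capacity that they leave unused is a flow from the first node to the last, of exactly the value needed by the new demands. Hence both kinds of routability are unchanged. In a balanced network a fractional routing saturates every arc, since the unused capacity is a circulation in an acyclic graph.

A few extra halls could repair a single unroutable network. The next construction runs many copies of it with slightly different clocks, which makes it expensive to pass a hall from one copy to another.

**Proposition 1.** *Suppose we are given a balanced network with $T$ nodes and $K$ demands, and an $r$-layered set $Q\subseteq H$ with $|Q|/r\ge K^2$. One can construct in polynomial time a cost-free instance on $H$ with the following properties.*

1. *If the network is routable, the instance has an assignment. If it is fractionally routable, (2) is feasible.*
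2. *If the network is not routable, every assignment needs at least $|Q|/\bigl(4K^2(T+2)\,r\bigr)$ additional halls, even if they are universal.*

*Every compatibility set is $H$ or has the form $\{g:g\succeq h\}$. For a fixed network there are $O(k^2)$ lectures.*

*Proof.* **Groups.** We first find $m$ disjoint groups of $K$ halls, and an $r'$-layering of their union $Q'$ with $r'\le r$, such that

$$\text{no set }N(g)\text{ contains two halls of one group},\qquad \frac m{r'}\ge\frac{|Q|}{2K^2r}.\tag{3}$$

Suppose that every layer has at most $m=\lfloor|Q|/K\rfloor$ halls. List $Q$ layer by layer and deal the first $mK$ halls cyclically into $m$ groups. The halls of a group then lie in different layers, and (3) holds with $r'=r$.

Otherwise some layer has more than $|Q|/K$ halls. List it in an order consistent with $\preceq$. Each hall is comparable with fewer than $r$ earlier ones, so greedy coloring yields a set of at least $|Q|/(Kr)\ge K$ pairwise incomparable halls. This set is 1-layered, with $N(g)=\{g\}$. Forming as many groups from it as possible gives (3) with $r'=1$.

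From now on $f$ and $N$ refer to the layering of $Q'$, and $h_{j1},\dots,h_{jK}$ are the halls of group $j$.

**The timetable.** Put $R=2r'K$ and $\theta_j=j/(2m+1)$. The times $\tau_z=zT+\frac12$, for $z=0,\dots,R$, are called *checkpoints*. Each group $j$ receives two kinds of lectures.

- For each demand $i$ and each $z=0,\dots,R$, the *pinned lecture* $(j,i,z)$ occupies
$$[(z-1)T+b_i+\theta_j,\ zT+a_i+\theta_j).$$
It is compatible with the halls that dominate $h_{ji}$.
- For each arc $(u,v)$ and each $z=0,\dots,R-1$, an *arc lecture* occupies $[zT+u+\theta_j,\ zT+v+\theta_j)$. It is compatible with all halls.

In addition, each hall $h\notin Q'$ has a *blocker*. This lecture lasts for the whole timetable and is compatible with the halls that dominate $h$. Since $m,r'\le k$, the size bounds follow.

The lecture $(j,i,z)$ contains the checkpoint $\tau_z$ and no other. Arc lectures contain no checkpoint. Lectures of both kinds have integer length. By balance, each group has exactly $K$ lectures in progress at every time in $[\tau_0,\tau_R]$.

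**Property 1.** Put each blocker in its own hall and each $(j,i,z)$ in $h_{ji}$. Assign an arc lecture of group $j$ to $h_{ji}$ with weight equal to the flow of demand $i$ on that arc. These weights sum to 1, because arcs are saturated. The flow of demand $i$ across the cut after node $v$ is 1 if $a_i\le v<b_i$, and 0 otherwise. It therefore fills exactly the gaps between the pinned lectures in $h_{ji}$. This gives a solution of (2), which is integral if the routing is.

**Property 2.** Consider an assignment with $\sigma$ additional universal halls. If the blocker of $h$ sits in a hall $g\ne h$, exchange the entire schedules of $g$ and $h$. This is allowed because $g$ dominates $h$ or is universal, and it increases the number of blockers in their own halls. We may therefore assume that all other lectures use only $Q'$ and the additional halls.

Exactly $\sigma$ of these $mK+\sigma$ halls are idle at each time in $[\tau_0,\tau_R]$. If $I(g)$ is the idle time of $g$ in this window, then

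$$\sum_{g\in Q'}I(g)\le\sigma RT.\tag{4}$$

Set $f=\infty$ on the additional halls. A pinned lecture $(j,i,z)$ always sits in a hall $g$ with $f(g)\ge f(h_{ji})$. Call it *displaced* if the inequality is strict. Fix a checkpoint and a layer $v$. The pinned lectures belonging to layers above $v$ occupy all but $\sigma$ of the halls with $f>v$. Hence at most $\sigma$ pinned lectures of layer $v$ are displaced, and

$$\text{at most }\sigma r'\text{ lectures are displaced at each checkpoint.}\tag{5}$$

For $z<R$, call $(j,i,z)$ *continued* if its hall is never idle in $[\tau_z,\tau_{z+1}]$ and also hosts $(j,i,z+1)$. Call it *broken* otherwise. Two lectures that follow each other without a gap belong to the same group, because the offsets $\theta_j$ are distinct modulo 1. So the hall of a continued lecture hosts arc lectures of group $j$ that form a path from $a_i$ to $b_i$. If all $K$ lectures $(j,\cdot,z)$ were continued, these paths would be arc-disjoint. The network is not routable, so there are at least $mR$ broken lectures. We count them in three classes.

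*(a) The lecture is displaced.* By (5), there are at most $\sigma r'R$ of these.

*(b) It is not displaced, and its hall $g$ is never idle in $[\tau_z,\tau_{z+1}]$.* Then $h_{ji}\in N(g)$, and $g$ hosts some $(j,i',z+1)$ with $i'\ne i$. By (3), $h_{ji'}\notin N(g)$, so that lecture is displaced. This correspondence is injective, and (5) again gives at most $\sigma r'R$ lectures.

*(c) It is not displaced, and its hall $g$ is idle at some time in $[\tau_z,\tau_{z+1}]$.* Fix $g\in Q'$. Its lectures of this class come from at most $|N(g)|\le r'$ groups. Consider two successive ones from the same group. The time between them is an integer, the lectures placed in $g$ between them have integer lengths, and $g$ is idle for a positive part of this time. It is therefore idle there for at least one unit. So $g$ hosts at most $r'(I(g)+1)$ lectures of this class. By (4), the class has at most $r'(\sigma RT+mK)$ members.

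Adding the three bounds and using $r'mK=mR/2$, we obtain

$$mR\le \sigma r'R\,(T+2)+mR/2 .$$

Thus $\sigma\ge m/(2r'(T+2))$, and (3) completes the proof. ∎

When $\preceq$ compares capacities and features, $\{g:g\succeq h\}$ is the compatibility set of a lecture that fills $h$ and requires all its features. The construction then stays within Raviv's model.

### 2.3. Lower bounds

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. On every campus, some cost-free instance with $O(k^2)$ lectures has a feasible relaxation (2) but needs at least $\lfloor c_0\rho\rfloor$ additional halls, even universal ones.*

*Proof.* We use the usual example of two crossing paths. Take four vertex-disjoint arcs $e_{11},e_{12},e_{21},e_{22}$ and four further nodes $a_1,b_1,a_2,b_2$. Add one new arc for each arrow in the routes

$$a_1\to e_{i1}\to e_{i2}\to b_1\quad(i=1,2),\qquad a_2\to e_{1j}\to e_{2j}\to b_2\quad(j=1,2).$$

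The graph is acyclic, and half a unit on each route is a fractional routing.

In an integral routing, one of the two paths would avoid $e_{11}$. If the first path does, it uses $e_{21}$ and $e_{22}$, and the second path cannot reach $b_2$. If the second path does, it uses $e_{12}$ and $e_{22}$, and the first cannot reach $b_1$. So the network is not routable.

Balance this network and let $c_0=1/(4K^2(T+2))$. If $c_0\rho<1$, there is nothing to prove. Otherwise apply Proposition 1 to a layering that attains $\rho$. ∎

The obstruction applies to all efficient algorithms, whether or not they use (2). The next proof uses the algorithm of Theorem 7, which is established independently in Section 3. The Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) implies that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$.

**Theorem 3.** *Let $H_1,H_2,\dots$ be campuses such that $\rho(H_i)\ge i$ and $H_i$ can be constructed in time polynomial in $i$. Consider cost-free instances on these campuses.*

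1. *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish feasible instances from instances that need more than $\rho^{1-\varepsilon}$ additional universal halls.*
2. *There is an absolute constant $b$ such that, under the Exponential Time Hypothesis, no polynomial-time algorithm distinguishes feasible instances from instances that need more than $\rho/\log^bk$ such halls.*

*Proof.* Take a balanced network with at most $M$ nodes, arcs and demands. On $H_i$, Theorem 7 computes a layering with $|Q|/r\ge\rho/(48\lambda^2)$. Suppose that

$$\sigma_0:=\frac{\rho}{576\,M^3\lambda^2}\ge1 .$$

Then Proposition 1 applies. Its instance is feasible if the network is routable, and otherwise needs at least $\sigma_0$ additional halls.

For the first claim, choose $i=M^{\lceil4/\varepsilon\rceil}$. Then $\lambda=O(\log M)$ and $\rho^\varepsilon\ge M^4$. Hence $\sigma_0>\rho^{1-\varepsilon}$ for large $M$, and the reduction is polynomial.

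For the second claim, a 3-SAT formula with $v$ variables reduces to a network with $M\le v^a$, for an absolute constant $a$. Choose $i=2^{\lceil\sqrt v\rceil}$. Then $\sqrt v\le\log k=O(\sqrt v)$, so $\sigma_0>\rho/\log^{6a+3}k\ge1$ for large $v$. A polynomial-time algorithm would decide the formula in time $2^{O(\sqrt v)}$. ∎

## 3. Models and algorithms

We first extend the relaxation to the walking term. We then prove the min–max theorem for rigidity and use it to round the relaxation.

### 3.1. Fractional assignments

A *component* is a connected component of the undirected graph $(L,A')$. Let $q$ be the largest number of lectures in a component. A *plan* for a component chooses a compatible hall for each of its lectures, ignoring overlaps. The cost of the plan is the corresponding part of (1).

A *fractional assignment* is an explicitly listed probability distribution over the plans of each component, whose marginals $x_{lh}$ satisfy (2). Its cost is the expected total cost of the plans. Every assignment is a fractional assignment. If $A'=\emptyset$, then $q=1$, and fractional assignments are exactly the solutions of (2).

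Raviv's compact relaxation replaces the distance of each successor pair by a variable $z_{l_1l_2}\ge0$. His *biclique inequalities* are

$$z_{l_1l_2}\ge\delta\Bigl(\sum_{h\in U_1}x_{l_1h}+\sum_{h\in U_2}x_{l_2h}-1\Bigr),\tag{6}$$

where $U_1\subseteq H(l_1)$, $U_2\subseteq H(l_2)$, and $d\ge\delta$ on $U_1\times U_2$. Standard arguments relate the two relaxations.

**Proposition 4.** *A cheapest fractional assignment can be found in polynomial time if $q$ is bounded by a constant or if $(L,A')$ is a forest. If $(L,A')$ is a forest and all distances lie in $\{0,\delta\}$, its cost equals the value of the compact relaxation with all inequalities (6).*

*Proof.* For constant $q$ there are polynomially many plans.

For a forest, add to (2) a nonnegative matrix $w^{l_1l_2}$ for each successor pair, with row sums $x_{l_1h}$ and column sums $x_{l_2h}$, as in Adams and Johnson (1994). Charge the pair $c_{l_1,l_2}\sum d_{h_1,h_2}w^{l_1l_2}_{h_1h_2}$. Every fractional assignment gives a solution of this linear program with the same cost.

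Conversely, root each tree and choose a hall of positive weight for the root. Extend this choice along positive entries of the matrices to obtain a plan. Subtract the largest possible multiple of the plan and repeat. Each step preserves the row and column equations and makes some variable zero. We obtain a fractional assignment of polynomial size and the same cost.

Finally, suppose that all distances lie in $\{0,\delta\}$, and fix $x$. By the max-flow min-cut theorem, the largest mass that $w^{l_1l_2}$ can place on pairs at distance 0 is

$$\min\Bigl(2-\sum_{h\in U_1}x_{l_1h}-\sum_{h\in U_2}x_{l_2h}\Bigr).$$

The minimum is over possibly empty sets with $d=\delta$ on $U_1\times U_2$. The least expected distance is therefore the largest right-hand side of (6). ∎

### 3.2. Reference halls

Let $S\subseteq H$ be a set of *reference halls*. Write $x\to_S y$ if $x\preceq s\preceq y$ for some $s\in S$. This relation is transitive. A set $C$ is *$S$-free* if $x\to_Sy$ fails for all $x,y\in C$, including $x=y$. Let $\gamma_X(S)$ be the largest size of an $S$-free subset of $X\subseteq H$, and put $\gamma(S)=\gamma_H(S)$.

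**Lemma 5.** *In the bipartite graph of the relation $\to_S$ on two copies of $X$, a maximum matching has size $|X|-\gamma_X(S)$. A largest $S$-free subset of $X$ can be found in polynomial time.*

*Proof.* This is Fulkerson's argument. Let $\mu$ be the size of a maximum matching. By König's theorem there is a vertex cover of size $\mu$. The halls with neither copy in the cover form an $S$-free set of size at least $|X|-\mu$.

Conversely, the matching splits $X$ into $|X|-\mu$ directed paths and some cycles, possibly loops. By transitivity, an $S$-free set has at most one hall on each path and none on a cycle. ∎

The next lemma finds good reference halls for part of a set and a layering of the rest.

**Lemma 6.** *Given $X\subseteq H$ and an integer $1\le t\le|X|$, one can find in polynomial time sets $S,Z\subseteq X$ and a $3t\lambda$-layering of $Z$ such that*

$$|S|\le 3|X|/t,\qquad \gamma_{X\setminus Z}(S)\le|X|/t .$$

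*Proof.* Put $\ell=t\lambda$. For $x,y\in X$, let $[x,y]=\{z\in X:x\preceq z\preceq y\}$. Call this interval *large* if it has more than $\ell$ elements.

We choose $S$ greedily so that it meets every large interval. If there is none, $S=\emptyset$. Otherwise $|X|>t$, and at each step some hall lies in at least a fraction $\ell/|X|$ of the large intervals not yet met. There are at most $k^2<e^{2\lambda}$ intervals, so $\lceil2|X|/t\rceil\le3|X|/t$ steps suffice.

For $j=1,\dots,t$, let $C_j$ be a largest $S$-free subset of $X\setminus(C_1\cup\dots\cup C_{j-1})$. Let $Z$ be their union. The sizes $|C_j|$ are nonincreasing, so $\gamma_{X\setminus Z}(S)\le|C_t|\le|X|/t$.

It remains to layer $Z$. Fix $j$, and let $D_1$ be the union of the intervals with both ends in $C_j$. An interval with both ends in $D_1$ is contained in an interval with both ends in $C_j$. It therefore misses $S$ and has at most $\ell$ elements. Define

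$$D_{i+1}=\{y\in D_i:\ y\text{ dominates more than }2\ell\text{ members of }D_i\}.$$

For $y\in D_1$, let $n_i(y)$ be the number of members of $D_i$ that $y$ dominates. Count the pairs $(x,z)\in D_i\times D_{i+1}$ with $x\preceq z\preceq y$. Each admissible $z$ occurs in more than $2\ell$ pairs, and each $x$ in at most $\ell$. Hence

$$n_{i+1}(y)\le n_i(y)/2 .$$

Since $k<2^\lambda$, we get $n_{\lambda+1}(y)=0$ for every $y\in D_1$, and so $D_{\lambda+1}=\emptyset$.

Define $f_j:X\to\{0,\dots,\lambda+1\}$ by

$$f_j(y)=\begin{cases}i&\text{if }y\in D_i\setminus D_{i+1},\\ \lambda+1&\text{if }y\notin D_1\text{ and }y\text{ dominates a member of }C_j,\\ 0&\text{otherwise.}\end{cases}$$

This map is monotone. Indeed, let $x\preceq y$ and $f_j(x)\ge1$. Then both halls dominate a member of $C_j$. If $y\notin D_1$, then $f_j(y)=\lambda+1$. If $y\in D_1$, then also $x\in D_1$, and induction on $i$ shows that $x\in D_i$ implies $y\in D_i$.

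The map $f=1+\sum_jf_j$ is therefore monotone, and its values are at most $1+t(\lambda+1)\le3t\lambda$. Let $g\in C_j$ and $i=f_j(g)$, so that $g\in D_i\setminus D_{i+1}$. If $h\preceq g$ and $f(h)=f(g)$, then all summands agree, and hence $h\in D_i$. There are at most $2\ell=2t\lambda$ such halls $h$. So $f$ restricted to $Z$ is a $3t\lambda$-layering. ∎

**Theorem 7.** *On every campus,*

$$\rho\ \le\ \min_{S\subseteq H}\bigl(|S|+\gamma(S)\bigr)\ \le\ 48\lambda^2\rho .$$

*Moreover, one can find in polynomial time a set $S$ and an $r$-layered set $Q$ with $|S|+\gamma(S)\le48\lambda^2|Q|/r$. In particular, $|Q|/r\ge\rho/(48\lambda^2)$.*

*Proof.* For the first inequality, take any $S$ and any $r$-layering $f$ of a set $Q$. For each $s\in S$, consider the pairs $x,y$ in a common layer with $x\preceq s\preceq y$. If $(x,y)$ and $(x',y')$ are two such pairs, then

$$f(x)\le f(y')=f(x')\le f(y)=f(x),$$

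so $x'\in N(y)$. Deleting the single set $N(y)$ thus destroys all these pairs. After at most $r|S|$ halls have been deleted, every layer is $S$-free. Hence $|Q|\le r|S|+r\gamma(S)$.

The algorithm works in rounds, starting with $X=H$. In each round it applies Lemma 6 to $X$ for every $t=1,\dots,|X|$, obtaining sets $S_t$ and $Z_t$. Let $t^*$ be the largest $t$ with $|Z_t|\le|X|/2$, or 0 if there is none.

- If $t^*=0$, the round retires all of $X$ and adds no reference halls.
- Otherwise it adds $S_{t^*}$ to $S$, retires $X\setminus Z_{t^*}$, and replaces $X$ by $Z_{t^*}$.

All halls are retired after at most $\lambda$ rounds.

Let $\hat\rho$ be the best ratio $|Q|/r$ among all layerings produced, including the trivial layering of one hall. Thus $1\le\hat\rho\le\rho$. In every round,

$$\frac{|X|}{t^*+1}\le6\lambda\hat\rho .$$

This is trivial if $t^*=|X|$. Otherwise it follows from $|Z_{t^*+1}|>|X|/2$ and the layering of that set.

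Charge each round the number of reference halls it adds, plus the largest size of an $S$-free subset of the halls it retires. If $t^*=0$, the charge is at most $|X|\le6\lambda\hat\rho$. Otherwise it is at most $4|X|/t^*\le48\lambda\hat\rho$. The charges sum to at least $|S|+\gamma(S)$, which is therefore at most $48\lambda^2\hat\rho$. ∎

### 3.3. Rounding

Reference halls extend linear grouping from chains to arbitrary campuses. We move each hall's fractional schedule up to a reference hall, round it there, and seat the result in halls that lie still higher.

**Proposition 8.** *Suppose that every hall is dominated by a member of $S$. Given $S$, any fractional assignment of an instance on the campus can be converted in polynomial time into an assignment of no greater cost that uses at most*

$$\gamma(S)+O\bigl(q\log(nk)\bigr)\,|S|$$

*spare halls.*

*Proof.* **Pooling.** Take a maximum matching from Lemma 5 with $X=H$. If the left copy of $h$ is matched to $\varphi(h)$, choose $s(h)\in S$ with $h\preceq s(h)\preceq\varphi(h)$. For each of the $\gamma(S)$ remaining halls $h$, choose any $s(h)\in S$ that dominates $h$, and let $\varphi(h)$ be a new copy of $s(h)$. The *pools*

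$$P_s=\{\varphi(h):s(h)=s\},\qquad s\in S,$$

are disjoint. Every hall in $P_s$ dominates $s$ or is a copy of it.

In every plan, replace each hall $h$ by $s(h)$. Compatibility is preserved and the cost does not increase. Let $y_\omega$ be the weight of the resulting plan $\omega$. The *load* of $s$ at a given time is the expected number of lectures in progress that are sent to $s$. By (2), it is at most $|P_s|$.

It is enough to impose these load bounds at the start times of lectures. Together with the equations that the weights of each component sum to 1, they give at most $nk+n$ constraints. Passing to a cheapest vertex of this system, we may assume that at most $2nk$ weights are positive.

**One rounding step.** Suppose that $\nu>0$ weights lie strictly between 0 and 1. Keep all other weights fixed.

For each $s\in S$, form a list of *events*. Whenever a plan $\omega$ of fractional weight sends a lecture to $s$, record $+y_\omega$ at the start of that lecture and $-y_\omega$ at its end. Sort the list by time. At any time, the contribution of the fractional plans to the load of $s$ is a prefix sum of this list.

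Cut each list into consecutive blocks of $8q$ events and a shorter remainder. There are at most $2q\nu$ events in all, and hence at most $\nu/4$ full blocks. A component with a fractional weight has at least two of them, so there are at most $\nu/2$ such components.

Now minimize the cost over nonnegative values of the $\nu$ weights, preserving the sum of every full block and the total weight of every component. The current weights are feasible. An optimal vertex costs no more and has at most $3\nu/4$ nonzero coordinates. Each event changes by at most 1, and each prefix consists of full blocks and fewer than $8q$ further events. Every load therefore increases by less than $8q$.

**Seating.** After $O(\log(nk))$ steps all weights are integral. The constraint matrices have small integer entries, so each step adds only polynomially many bits to the common denominator of the weights. Every lecture is now sent to one reference hall, and the load of $s$ never exceeds $|P_s|+E$ for an integer $E=O(q\log(nk))$.

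Add $E$ copies of $s$ to $P_s$. Process the lectures sent to $s$ in order of start time, and give each one a free hall of the pool. The load bound guarantees that such a hall exists. Replacing $s$ by a hall of its pool preserves compatibility and does not increase (1). ∎

**Theorem 9.** *There is a deterministic polynomial-time algorithm that, given a campus, an instance on it, and a fractional assignment, returns an assignment of no greater cost using*

$$O\bigl(q\,\rho\,\log^2k\,\log(nk)\bigr)$$

*spare halls.*

*Proof.* Take $S$ from Theorem 7. Consider the classes of mutually dominating halls that are maximal under $\preceq$ and contain no member of $S$. Choose one hall from each. These halls form an $S$-free set, so there are at most $\gamma(S)$ of them.

Adding them to $S$ gives a set $S^+$ that dominates every hall. Both $|S^+|$ and $\gamma(S^+)$ are at most $|S|+\gamma(S)\le48\lambda^2\rho$. Apply Proposition 8 to $S^+$. ∎

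**Corollary 10.** *Consider an instance on a campus.*

1. *Suppose that the instance is feasible, and that $q$ is constant or $(L,A')$ is a forest. With the spare halls of Theorem 9, one can find in polynomial time an assignment whose cost is at most the original optimum. For forests with distances in $\{0,\delta\}$, the cost is at most the value of the compact relaxation with all biclique inequalities.*
2. *Let $A'$ be arbitrary. Suppose that distances depend only on buildings and that comparable halls share a building. Any solution of (2) that keeps each lecture within one building can be rounded in polynomial time, with no increase in walking cost or penalties, using $O(\rho\log^2k\,\log(nk))$ spare halls.*

*Proof.* The first claim combines Proposition 4 and Theorem 9. For the second, restrict each $H(l)$ to the building used by $l$. The instance remains on the campus, and its walking cost is now constant. Delete $A'$ and apply Theorem 9 with $q=1$. ∎

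## 4. Campus families and limits of the bounds

### 4.1. Three families

For structured campuses, reference halls can be chosen directly, which saves logarithmic factors.

**Corollary 11.** *Put $E=q\log(nk)$.*

1. *Suppose that halls are ordered by capacity alone. Then $O(\sqrt{kE})$ spare halls suffice to round any fractional assignment. If the capacities are distinct, then $\rho=\Theta(\sqrt k)$, and some fractionally feasible cost-free instances need $\Omega(\sqrt k)$ additional halls. For every $\varepsilon>0$, it is NP-hard to seat feasible capacity-only instances with $k^{1/2-\varepsilon}$ additional halls.*
2. *Suppose that there are $B$ mutually incomparable buildings, each ordered by capacity. Then $O(\sqrt{BkE}+BE)$ spare halls suffice. If each building has $k/B$ halls of distinct capacities, then $\rho=\Theta(\sqrt{Bk})$.*
3. *If $H=\{1,\dots,a\}^D$ with the coordinatewise order and $D$ is fixed, then $\rho=\Theta(k^{D/(D+1)})$.*

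*Proof.* We begin with the second claim. Sort each building and put every $t$-th hall in $S$, starting from the largest. Then $|S|\le k/t+B$ and $\gamma(S)\le Bt$. Proposition 8 with $t=\lceil\sqrt{kE/B}\rceil$ gives the bound on spare halls.

Theorem 7 with $t=r:=\lceil\sqrt{k/B}\rceil$ gives $\rho=O(\sqrt{Bk})$. For equal buildings with distinct capacities, place the $i$-th smallest hall of each building in layer $\lceil i/r\rceil$. This is an $r$-layering of $H$, so $\rho\ge k/r=\Omega(\sqrt{Bk})$.

The first claim is the case $B=1$. If $E\le k$, the term $E$ is absorbed by $\sqrt{kE}$. If $E>k$, then $k$ copies of the largest hall suffice, since at most $k$ lectures are in progress at once. The lower bounds follow from Theorem 2 and from Theorem 3, with $H_i$ a chain of $i^2$ halls.

For the third claim, put $t=\lceil a^{1/(D+1)}\rceil$. Let $S$ consist of the points all of whose coordinates are multiples of $t$. An $S$-free set has at most $t$ points on each of the at most $Da^{D-1}$ lines in direction $(1,\dots,1)$. Hence

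$$\rho\le(a/t)^D+Da^{D-1}t=O(k^{D/(D+1)}).$$

The map $x\mapsto\lceil(x_1+\dots+x_D)/t\rceil$ is an $r$-layering of $H$ with $r=\max\{\lceil Da/t\rceil,t^D\}=O(k^{1/(D+1)})$. This gives the matching lower bound. ∎

### 4.2. Dependence on the timetable

Besides the campus, the bound of Theorem 9 depends on $q$ and $n$. Neither dependence can be removed.

**Proposition 12.**

1. *For every odd $q\ge3$, there is an instance on a campus with $\rho\le2$ in which matching the cost of a fractional assignment needs $(q-1)/2$ spare halls.*
2. *For every large $m$, there is a campus with $\rho\le m$ and $k=4m^5$ on which some fractionally feasible cost-free instance needs $\Omega(m^2)$ additional universal halls. Hence no bound of the form $\rho\log^{O(1)}k$ holds for all $n$.*

*Proof.* If the halls fall into $m$ types of identical halls, one reference hall per type gives $\gamma(S)=0$. By Theorem 7, $\rho\le m$.

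For the first claim, take two buildings at distance 1, each with $(q-1)/2$ identical halls at distance 0. One lecture sends students to $q-1$ simultaneous successors, and all halls are compatible with all lectures. Sending every lecture to the same uniformly random hall is a fractional assignment of cost 0. An assignment of cost 0 needs $q-1$ halls in one building.

For the second claim, we adapt the edge-orientation adversary of Ajtai et al. (1998). Take $m$ incomparable types with $M=4m^4$ halls each. Split a time interval into one *test slot* and $\binom m2$ further parts, one for each pair of types. Each of these parts carries a lecture compatible with exactly its two types, and is split again in the same way. Continue to depth $M$, where a part consists only of its test slot.

At a node of this tree, let $y_i$ be half the number of lectures on the path from the root that are compatible with type $i$. In the test slot of the node, place $\lfloor M-y_i\rfloor$ lectures that require type $i$. Spreading every lecture evenly over its compatible halls solves (2).

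Suppose that an assignment uses $\sigma$ additional halls, where $3\sigma+m<(m^2-1)/8$. At a node, let $\Delta_i$ be the number of path lectures seated in type $i$, minus $y_i$. The test slot shows that $\sum_i\max\{\Delta_i,0\}\le\sigma+m/2$. At most $\sigma$ path lectures sit in additional halls, so $\sum_i\Delta_i\ge-\sigma$. Consequently,

$$\|\Delta\|_1\le3\sigma+m<(m^2-1)/8\tag{7}$$

at every node.

The absolute values of $m$ distinct multiples of $\frac12$ sum to at least $(m^2-1)/8$. So two coordinates of $\Delta$ are equal, and we descend to the child for that pair. If its lecture is seated in one of the two types, $\|\Delta\|_2^2$ increases by $\frac12$. Otherwise $\|\Delta\|_2^2$ decreases by at most $m^2$, and this happens at most $\sigma$ times along the path. At depth $M$ we obtain

$$\|\Delta\|_2^2\ge(M-\sigma)/2-\sigma m^2>m^4,$$

which contradicts (7). ∎

## 5. Conclusions and future research

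For timetables of polynomial size, the rigidity of a campus determines, up to polylogarithmic factors, how many halls can separate the linear relaxation from a real assignment. On the families covered by Theorem 3 it also determines, under the Exponential Time Hypothesis, how many additional halls any efficient algorithm needs. When only capacities matter, the required fraction of spare halls is about $k^{-1/2}$. When halls are pairwise incomparable, at least a constant fraction can be necessary. These are worst-case statements, and they do not by themselves account for the very small gaps observed on real instances.

Several questions remain open. The first is the exact logarithmic factor, and in particular whether $O(\sqrt k)$ spare halls suffice for all cost-free capacity-only timetables. The second is whether the factor $\log^2k$ in Theorem 7 can be reduced. The third concerns SameRoom constraints across days, under which even a pool of identical halls can no longer be scheduled greedily.
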